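# Weighted Meek Separators and Their Applications in Subset Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset search asks for the orientations of $m$ target edges in an unknown causal DAG on $n$ vertices. Shiragur, Zhang and Uhler solved it with $O(\log n\cdot\log\omega)\cdot\nu$ atomic interventions in expectation, where $\omega$ is the clique number and $\nu$ is the subset verification number. They left open the weighted problem, in which vertices have different costs.

We solve the weighted problem. For arbitrary costs, a randomized polynomial-time algorithm orients the targets at an expected cost of $O(\log 2m)$ times the worst verification cost in the Markov equivalence class. This ratio is optimal up to a constant and does not depend on the size of the graph. It also holds for interventions of any bounded size. For unit costs we obtain $O(\nu\log(2m/\nu))$ expected interventions, which is optimal for every $m$ and $\nu$. The main tool is a Meek separator that divides the target edges, takes costs into account, and is computed without performing any intervention.

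## 1 Introduction

Observational data generally determines a causal directed acyclic graph (DAG) only up to Markov equivalence. The remaining edge directions must be learned from interventions. An experimenter often needs only a few of these directions, and some variables are much more expensive to manipulate than others. We study how much must be spent when both features are present.

**Subset Search.** Choo and Shiragur [CS23a] introduced the problem of adaptively orienting a given set $T$ of edges. The usual benchmark is the number $\nu_1(\mathcal G,T)$ of atomic interventions needed by someone who already knows the DAG $\mathcal G$. Deterministic algorithms can lose a linear factor against it [CS23a]. Shiragur, Zhang and Uhler [SZU23] introduced Meek separators and obtained a randomized algorithm with ratio $O(\log n\cdot\log\omega(\mathcal G))$. To our knowledge this is the best published ratio against this benchmark for general $T$. Both of its factors are parameters of the whole graph.

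**Weighted Search.** When vertices have costs, no algorithm has ratio $o(n)$ against the verification cost of the true DAG [CS23b]. Choo and Shiragur therefore proposed comparing with the largest verification cost in the equivalence class. They achieved ratio $O(\log^2 n)$ for recovering the whole graph [CS23b]. Their analysis pays for intervening on nearly all of a clique, which is unaffordable when few of its edges are targets. The approximability of weighted subset search is posed as an open problem in [SZU23].

**Contributions.** We construct a Meek separator whose cost is within a constant factor of the benchmark, and apply it as follows.

- For arbitrary costs, we obtain the optimal ratio $O(\log 2|T|)$ against the benchmark of [CS23b], restricted to $T$.
- For unit costs, we improve the ratio of [SZU23] to the optimal $O(\log(2|T|/\nu_1(\mathcal G,T)))$, against the same benchmark as theirs.
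- We extend the weighted bound to interventions of size at most $k$ with a setup cost, with no loss depending on $k$.

**Organization.** Section 2 fixes notation and Section 3 states the results. Section 4 constructs the separator. Sections 5 and 6 apply it to atomic and bounded-size interventions. The appendices contain all proofs not given in full in those sections.

## 2 Preliminaries and Related Work

### 2.1 Basic Graph Definitions

We write $\mathrm{Pa}(x)$ and $\mathrm{Des}(x)$ for the parents and proper descendants of $x$, and $\mathrm{Des}[x]=\mathrm{Des}(x)\cup\{x\}$. For a vertex set $D$, let $N(D)$ be the set of vertices outside $D$ with a neighbor in $D$. A vertex is *simplicial* if its neighbors form a clique. A graph is *chordal* if it has no induced cycle of length at least four.

The edges of $T$ are called *targets*, and $m=|T|$. For a target $e$:

- $e$ *touches* a vertex set $Y$ if it has an endpoint in $Y$. We let $w(Y)$ be the number of targets touching $Y$.
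- $Y$ *contains* $e$ if it contains both endpoints. Otherwise $Y$ *omits* $e$.
- A vertex *sees* $e$ if it is adjacent to both endpoints. In particular, an endpoint of $e$ does not see $e$.

### 2.2 Graphical Concepts in Causal Models

The Markov equivalence class $[\mathcal G]$ consists of the DAGs with the same skeleton and v-structures as $\mathcal G$. A DAG is *moral* if it has no v-structure, that is, if every parent set is a clique. A *moral orientation* of an undirected graph is a moral DAG with that skeleton.

**Lemma 1 (Chordal graphs [Dir61]).** *In a chordal graph, every inclusion-minimal set separating two nonadjacent vertices is a clique. If a clique $K$ is not the whole vertex set, some vertex outside $K$ is simplicial.*

Delete such simplicial vertices repeatedly and reverse the order of deletion. This shows that any ordering of any clique begins a topological ordering of some moral orientation.

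### 2.3 Interventions and Verifying Sets

We use the noiseless model of [SZU23]. An intervention $I\subseteq V$ reveals the direction of every edge that it *cuts*, meaning every edge with exactly one endpoint in $I$. It is *atomic* if $|I|=1$. We identify a family of atomic interventions with a vertex set.

For a family $\mathcal I$ of interventions, the essential graph $\mathcal E_{\mathcal I}(\mathcal G)$ represents the members of $[\mathcal G]$ that agree with $\mathcal G$ on all cut edges. Its arc set $R(\mathcal G,\mathcal I)$ consists of the edges on which all these members agree, and we say that $\mathcal I$ *orients* those edges. The connected components of the unoriented part are the *chain components*. A chain component $H$ is *live* if $T_H=T\cap E(H)$ is nonempty.

**Proposition 1 (Parts 1–3: [HB12] and [CS23a, Theorem 7]; part 4: [GSKB18, CS23a]).**

1. *Each chain component $H$ of $\mathcal E_{\mathcal I}(\mathcal G)$ is a chordal induced subgraph of the skeleton, and $\mathcal G[H]$ is moral.*
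2. *If $u\to v$ is in $R(\mathcal G,\mathcal I)$, then so is $u\to v'$ for every $v'$ in the chain component of $v$.*
3. *The DAGs represented by $\mathcal E_{\mathcal I}(\mathcal G)$ are exactly those obtained by keeping its arcs and giving each chain component any moral orientation.*
4. *$R(\mathcal G,\mathcal I\cup\mathcal J)=R(\mathcal G,\mathcal I)\cup R(\mathcal G,\mathcal J)$.*

By part 3, further interventions act on a chain component $H$ exactly as their restrictions to $H$ act on the moral DAG $\mathcal G[H]$.

Let $\nu_k(\mathcal G,T)$ be the least number of interventions of size at most $k$ that orient $T$. For positive rational vertex costs $c$, let $\bar\nu(\mathcal G,T)$ be the least total cost of atomic interventions that orient $T$. Following [CS23b], where $T=E$, define

$$\bar\nu^{\max}(\mathcal G,T)=\max_{\mathcal G'\in[\mathcal G]}\bar\nu(\mathcal G',T).$$

Every algorithm that always orients $T$ pays at least this much on some member of $[\mathcal G]$. To treat both benchmarks together, let $c_{\max}$ be the largest vertex cost and put

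$$B(\mathcal G,T)=\min\bigl\{\bar\nu^{\max}(\mathcal G,T),\ 3c_{\max}\,\nu_1(\mathcal G,T)\bigr\}.$$

An algorithm receives the observational essential graph $\mathcal E(\mathcal G)$, the targets and the costs. The DAG is fixed in advance, and expectations are over the algorithm's random choices. We assume that some target is unoriented in $\mathcal E(\mathcal G)$.

## 3 Results

The separator of [SZU23] halves the number of vertices in a chain component. It has at most two vertices and is found with $O(\log\omega)$ expected adaptive interventions. Our separator gives a different guarantee. It reduces the number of targets in a component, and it may have many vertices as long as the benchmark pays for them.

**Theorem 1 (Weighted Meek separator).** *Let $\mathcal G$ be a connected moral DAG. Algorithm 2 runs in polynomial time, performs no intervention, and returns a random set $J\subseteq V$ that always satisfies $c(J)\le 64B(\mathcal G,T)$. The largest number of targets in a chain component of $\mathcal E_J(\mathcal G)$ has expectation at most $\frac{63}{64}m$.*

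**Subset Search.** Applying the separator recursively gives our main result.

**Theorem 2 (Weighted subset search).** *For every DAG $\mathcal G$, target set $T$ and positive costs $c$, Algorithm 3 runs in polynomial time and orients $T$ with atomic interventions $\mathcal I$ satisfying*

$$\mathbb E[c(\mathcal I)]\le O(\log 2m)\cdot\min\bigl\{\bar\nu^{\max}(\mathcal G,T),\ c_{\max}\,\nu_1(\mathcal G,T)\bigr\}.$$

*It uses $O(\log 2m)$ adaptive rounds in expectation.*

The first term shows that the algorithm is an $O(\log 2m)$-approximation to the best worst-case expected cost of any strategy. The second term removes the factor $\log\omega$ from the bound of [SZU23] and replaces $\log n$ by $\log 2m$. For unit costs, a sequential variant does better still.

**Theorem 3 (Unit costs).** *Let $\nu=\nu_1(\mathcal G,T)$. A randomized polynomial-time algorithm orients $T$ with at most $384\,\nu\,(\ln(m/\nu)+2)$ atomic interventions in expectation.*

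**Bounded-Size Interventions.** Suppose that an intervention $I$ may have up to $k$ vertices and costs $\beta+c(I)$. Here we allow $\beta\ge0$ and $c\ge0$, provided $\beta+c(v)>0$ for all $v$. Let $\mathrm{OPT}_k(\mathcal G,T)$ be the maximum over $\mathcal G'\in[\mathcal G]$ of the least cost of orienting $T$ in $\mathcal G'$.

**Theorem 4 (Bounded size).** *For every $k$, a randomized polynomial-time algorithm orients $T$ at expected cost $O(\log 2m)\cdot\mathrm{OPT}_k(\mathcal G,T)$. When $c=0$ and $\beta=1$, it uses $O(\log 2m)\cdot\nu_k(\mathcal G,T)$ interventions in expectation.*

For $T=E$, the ratio is $O(\log n)$. The deterministic algorithm of [CS23b] has ratio $O(\log n\,(\log n+\log k))$ in this model.

The familiar lower bound on paths (see, for example, [CSB22]) shows that these guarantees are tight.

**Proposition 2 (Tightness).** *For all integers $1\le\nu\le m$, there is an equivalence class with $m$ targets in which every member has $\nu_1(\mathcal G,T)=\nu$, and every randomized algorithm that always orients $T$ uses at least $\frac\nu2\log_3(2m/\nu)$ atomic interventions in expectation on some member.*

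Thus Theorem 3 is optimal for all $m$ and $\nu$. The case $\nu=1$ shows that the ratio in Theorem 2 is optimal. It also shows this for the ratio against $\mathrm{OPT}_k$, for every $k$: when $\beta=0$, an intervention can be replaced by atomic ones at the same cost.

## 4 Algorithm for Weighted Meek Separator

In this section $\mathcal G$ is a connected moral DAG with skeleton $H$ and vertex set $V$. The algorithm knows $H$, and $[\mathcal G]$ is the set of its moral orientations.

### 4.1 Existence of Cheap Pivots

We first isolate the property of chain components that we need.

**Definition 1 (Block).** A nonempty connected set $\Gamma\subseteq V$ is a *block* of $\mathcal G$ if every vertex outside $\Gamma$ that has a child in $\Gamma$ is a parent of all of $\Gamma$.

Every chain component of every $\mathcal E_{\mathcal I}(\mathcal G)$ is a block. Indeed, an arc entering it is oriented, so Proposition 1(2) applies.

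**Definition 2 (Pivot).** Let $t>0$. A pair $(x,M)$ with $x\in V$ and $M\subseteq T$ is *successful* if every block avoiding $x$ omits at least $t$ targets of $M$. A *$t$-pivot* is a random pair that always satisfies $4t\le|M|\le8\lceil t\rceil$ and, for each moral orientation of $H$, is successful with probability at least $1/4$.

Give each vertex a *quota* $b(x)\in\{4^j:j\in\mathbb Z\}$. This is the number of targets that it must split off to justify its cost. The next lemma is the core of the paper. It says that either a random vertex meets its quota in every orientation, or there is one orientation in which no vertex orients much more than its quota.

**Lemma 2 (Pivot or expensive orientation).** *Algorithm 1 runs in polynomial time. It either returns a number $t$ and a $t$-pivot whose vertex always has quota $t$, or it fails. If it fails, then:*

1. *In some moral orientation $\mathcal G^*$ of $H$, each atomic intervention $x$ orients at most $8b(x)$ targets.*
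2. *Every moral orientation $\mathcal G'$ of $H$ satisfies $m\le24\,b_{\max}\,\nu_1(\mathcal G',T)$.*

Vertices that see nearly all targets need separate treatment. Such a vertex can have every target among its descendants while neither orienting nor separating any of them.

Call two targets *apart* if their endpoints do not together form a clique. Let $\mu$ be the largest number of apart pairs that can be formed with no target used twice. It can be computed by maximum matching.

**Definition 3 (Hub).** A vertex $x$ is a *hub* if $2b(x)\le\mu$ and fewer than $b(x)$ targets are unseen by $x$. We denote the set of hubs by $A$.

**Lemma 3 (Hubs).** *The set $A$ is a clique.*

Our pivots are random vertices of a clique, as in quicksort and in the randomized binary search of [SZU23]. The distribution is chosen using the targets and the quotas.

**Lemma 4 (Three kinds of pivots).** *Let $L\subseteq T$ have size $\ell$ with $4t\le\ell\le4\lceil t\rceil$, and let $K$ be a clique. Suppose that each $e\in L$ has an anchor $p(e)\in K$ of quota $t$, and that one of the following holds.*

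- ***Endpoint list.*** *Each $p(e)$ is an endpoint of $e$.*
- ***Component list.*** *No anchor is a hub. Each $e$ touches a component $C_e$ of $H-K$ containing a neighbor of $p(e)$. No component is touched by more than $\ell/2$ members of $L$.*
- ***Hub list.*** *Each $p(e)$ is a hub that does not see $e$.*

*Then the anchor of a uniformly random member of $L$, together with a set $M$ computable in polynomial time, is a $t$-pivot.*

### 4.2 Elimination Algorithm

The algorithm looks for one of these lists while deleting simplicial non-hubs. Let $F$ be the set of deleted vertices, and call the components of $H[F]$ *pieces*. For $Z\subseteq V\setminus F$, let $P(Z)$ be the union of $Z$ and all pieces adjacent to $Z$. We write $P(y)$ for $P(\{y\})$.

> **Algorithm 1: FindPivot$(H,T,b)$**
>
> 1. For each quota $t$, count the targets that are unseen by at least one hub of quota $t$. If some count is at least $4t$, **return** a hub list.
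> 2. Set $F=\varnothing$. For $t=b_{\min},4b_{\min},\dots,b_{\max}$:
>    - (a) While some non-hub $y$ is simplicial in $H-F$ and has $w(P(y))\le2t$, add $y$ to $F$.
>    - (b) Let $U$ be the set of non-hubs of quota $t$ outside $F$. If some $x\in U$ is not simplicial in $H-F$, **return** a component list whose anchors all equal $x$.
>    - (c) For each component $Z$ of $H[U]$: if $w(Z)\ge4t$, **return** an endpoint list; if $w(P(Z)\setminus Z)\ge4t$, **return** a component list. In both cases the anchors lie in $Z$.
>    - (d) Add the vertices of $U$ to $F$, one at a time.
> 3. **Fail.**

**Proof Sketch for Lemma 2.** During steps (a)–(c) of phase $t$, each piece is touched by at most $2t$ targets. After step (a), a nonsimplicial vertex lies in a clique that separates two sets, each touched by more than $2t$ targets. This gives the list in step (b).

If no list is found, order the hubs first, by nondecreasing quota, and then the other vertices in reverse order of deletion. In the resulting DAG, few targets touch the descendants of a non-hub. A hub can orient only targets unseen by itself or an earlier hub, and step 1 bounds their number. Appendix B specifies the lists and gives the full proof.

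Choosing quotas proportional to costs gives a pivot that pays for itself.

**Lemma 5 (Cheap pivot).** *If all costs are integer powers of $4$, one can compute in polynomial time a number $t$ and a $t$-pivot $(x,M)$ that always satisfies $c(x)\le32\,t\,B(\mathcal G,T)/m$.*

We draw such pivots until their sets $M$ cover half of the targets.

> **Algorithm 2: WeightedMeekSep$(H,T,c)$**
>
> 1. Round each cost up to an integer power of $4$. Set $T_1=T$ and $i=1$.
> 2. While $|T_i|>m/2$: apply Lemma 5 with target set $T_i$, draw $(x_i,M_i)$ from the resulting $t_i$-pivot, set $T_{i+1}=T_i\setminus M_i$, and increment $i$.
> 3. **Return** the set $J$ of all drawn vertices.

**Lemma 6 (Output of WeightedMeekSep).** *The output always satisfies $c(J)\le64B(\mathcal G,T)$. There is a random variable $X\in[0,m]$ with $\mathbb E[X]\ge m/64$ such that every block disjoint from $J$ contains at most $m-X$ targets.*

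After atomic interventions on $J$, each chain component is either a single vertex or a block disjoint from $J$. Hence Lemma 6 implies Theorem 1.

## 5 Algorithm for Subset Search

Now let $\mathcal G$ be any DAG. We use the divide-and-conquer scheme of [SZU23] with the new separator.

> **Algorithm 3: Weighted subset search**
>
> While some chain component is live:
> 1. Compute $J_H=\mathrm{WeightedMeekSep}(H,T_H,c)$ for every live component $H$.
> 2. Intervene atomically on every vertex of $\bigcup_H J_H$.

The analysis needs the benchmarks to be superadditive over components. Arguments of this kind appear in [CSB22, CS23b, SZU23].

**Lemma 7 (Lower bound).** *For any $\mathcal I$ and each $f\in\{\nu_1,\bar\nu^{\max},B\}$, we have $\sum_H f(\mathcal G[H],T_H)\le f(\mathcal G,T)$, where $H$ ranges over the live components of $\mathcal E_{\mathcal I}(\mathcal G)$.*

**Proof of Theorem 2.**

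*Correctness.* The algorithm stops only when every target is oriented. Each round orients a new edge, so the running time is polynomial.

*Competitive Ratio.* By Theorem 1 and Lemma 7, each round costs at most $64B(\mathcal G,T)$. It remains to bound the number $N$ of rounds.

Let $\Psi_j=\sum_H|T_H|^2$ after $j$ rounds. Suppose a round splits $H$ into components containing $m_1,m_2,\dots$ targets. Then $\sum_i m_i^2\le|T_H|\max_i m_i$, so Theorem 1 gives $\mathbb E[\Psi_{j+1}]\le\frac{63}{64}\mathbb E[\Psi_j]$. Since $N>j$ implies $\Psi_j\ge1$,

$$\Pr[N>j]\le\min\{1,\ m^2(63/64)^j\}.$$

Summing over $j\ge0$ gives $\mathbb E[N]\le\lceil128\ln m\rceil+64$. ∎

For Theorem 3, we instead draw one pivot in any live component, intervene on it, and recompute the components. The analysis is in Appendix C.

## 6 Algorithm for Bounded-Size Interventions

An intervention does not cut the edges inside it, so grouping the vertices of a separator can lose information. Lemma 6 still applies to all components outside the separator. One additional cut handles the components inside it.

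Put $c'(v)=c(v)+\beta/k$. In each round, compute $J_H$ for every live component using the costs $c'$. Partition $J_H$ into $J_H^1$ and $J_H^2$ so that at least half of the targets contained in $J_H$ run between the two parts. The greedy max-cut algorithm does this. For $a=1,2$, divide $\bigcup_H J_H^a$ into as few groups of size at most $k$ as possible, and intervene on each group.

**Proof of Theorem 4.**

*Progress.* Let $\Gamma$ be a new chain component inside $H$, and let $X$ be the variable of Lemma 6 for $H$.

If $\Gamma$ avoids $J_H$, it contains at most $|T_H|-X$ targets. Otherwise $\Gamma$ lies inside one group, because none of its edges was cut. It then lies in $J_H^1$ or $J_H^2$ and contains at most $|T_H|/2$ targets.

In both cases it contains at most $|T_H|-X/2$ targets. The argument of Section 5, with $127/128$ in place of $63/64$, gives $O(\log2m)$ expected rounds. Some group meets $H$ and no group contains all of $H$, so each round orients a new edge and the running time is polynomial.

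*Cost.* Let $J=\bigcup_H J_H$. A round uses at most $|J|/k+2$ groups, so it costs at most $c'(J)+2\beta$. By Lemmas 6 and 7, $c'(J)\le64B(\mathcal G,T)$, where $B$ is evaluated with the costs $c'$.

If a family $\mathcal I$ of interventions of size at most $k$ orients $T$, then so do atomic interventions on its union. Their $c'$-cost is at most $\sum_{I\in\mathcal I}(\beta+c(I))$. Thus $B\le\mathrm{OPT}_k$. Also $\beta\le\mathrm{OPT}_k$, so a round costs at most $66\,\mathrm{OPT}_k$.

If $c=0$ and $\beta=1$, then $B\le3\nu_1/k\le3\nu_k$. A round therefore uses at most $194\,\nu_k$ interventions. ∎

## 7 Discussion

The optimal competitive ratio for weighted subset search, against the worst verification cost in the equivalence class, is $\Theta(\log2|T|)$. For unit costs, the optimal worst-case bound in terms of $|T|$ and $\nu$ is $\Theta(\nu\log(2|T|/\nu))$. Neither bound depends on the number of vertices or on the clique number.

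**Limitations and Future Work.** The results assume a known essential graph, no hidden variables and noiseless outcomes. We have not optimized the constants or run experiments. Our lower bound concerns the verification benchmarks, so it leaves open whether the best adaptive strategy for a given instance can be approximated within $o(\log|T|)$ in polynomial time. We have not treated causal matching, the other application in [SZU23]. Its weighted version is a natural next problem.

## Appendix A: Preliminaries and Other Useful Results

Let $\mathcal G$ be a moral orientation of a chordal graph $H$. The following facts are close to structural results in [CS23a, SZU23]. We prove them in the form that we use.

**Lemma 8 (Descendants).**

1. *If a connected set $Y$ meets $\mathrm{Des}[x]$ and avoids $\mathrm{Pa}(x)$, then $Y\subseteq\mathrm{Des}[x]$.*
2. *A block avoiding $x$ is either contained in $\mathrm{Des}(x)$ or disjoint from $\mathrm{Des}[x]$.*

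*Proof.* (1) It suffices to show that $N(\mathrm{Des}[x])\subseteq\mathrm{Pa}(x)$. Let $a\notin\mathrm{Des}[x]$ be adjacent to the last vertex of a directed path $x=d_0\to\dots\to d_j$. Then $a\to d_j$. If $j\ge1$, morality makes $a$ adjacent to $d_{j-1}$, and again $a\to d_{j-1}$. By induction, $a\to x$.

(2) If the block meets $\mathrm{Des}(x)$, a directed path from $x$ enters it from some outside vertex $d\in\mathrm{Des}[x]$. This $d$ is a parent of the whole block. ∎

**Lemma 9 (Reversal).** *Let $D$ be a vertex set that no arc of $\mathcal G$ leaves, and let $e$ be an edge.*

1. *If $e$ does not touch $D$, no atomic intervention in $D$ orients $e$.*
2. *If $D$ contains $e$, and $N(D)$ is a clique whose vertices all see $e$, no atomic intervention outside $D$ orients $e$.*

*Proof.* (1) By Lemma 1, $H-D$ has a moral orientation in which $e$ is reversed. Keep all arcs touching $D$. No arc leaves $D$, so the result is acyclic. Parent sets of vertices in $D$ are unchanged, so the result is moral. It agrees with $\mathcal G$ on every edge at a vertex of $D$, but disagrees on $e$.

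(2) The set $N(D)$ and the endpoints of $e$ form a clique. Take a moral orientation of $H[D\cup N(D)]$ that begins with $N(D)$ in its original order, followed by the endpoints of $e$ in reversed order. Keep all other arcs of $\mathcal G$. Only edges inside $D$ change, and no arc leaves $D$. The result is therefore acyclic and moral. It agrees with $\mathcal G$ on every edge at a vertex outside $D$, but disagrees on $e$. ∎

## Appendix B: Remaining Proofs for Weighted Meek Separator

### B.1 Proof for Lemma 3

Let $x$ and $y$ be distinct hubs. Fewer than $b(x)+b(y)\le\mu$ targets are unseen by at least one of them. Hence both hubs see both members of some apart pair. They therefore have two nonadjacent common neighbors. If $x$ and $y$ were nonadjacent, these four vertices would induce a cycle, contradicting chordality. ∎

### B.2 Proof for Lemma 4

Fix a moral orientation. For the analysis, number $L$ as $e_1,\dots,e_\ell$ in topological order of the anchors $p_i=p(e_i)$. Since $K$ is a clique, $i<j$ implies $p_i=p_j$ or $p_i\to p_j$. The drawn vertex is $x=p_r$, with $r$ uniform in $\{1,\dots,\ell\}$.

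Let $\Gamma$ be any block avoiding $x$. In each case below, $M$ consists of $L$ and at most $4\lceil t\rceil$ further targets, chosen without reference to the orientation. Thus $M$ has the required size.

**Endpoint list.** Take $M=L$, and apply Lemma 8(2). If $\Gamma\subseteq\mathrm{Des}(x)$, it avoids $p_1,\dots,p_r$. Otherwise it avoids $p_r,\dots,p_\ell$. So it omits at least $\min\{r,\ell-r+1\}$ members of $L$. This is at least $\ell/4\ge t$ for at least half of the values of $r$.

**Component list.** We first show that $\mu\ge2t$. Arrange $L$ in a sequence, grouped by component, and pair position $i$ with position $i+\lceil\ell/2\rceil$. Each group has at most $\ell/2$ members, so paired targets touch different components and are apart. Thus $\mu\ge\lfloor\ell/2\rfloor$. The group bound forces $\ell\ge2$, and $2t$ is either an integer or at most $1/2$. Hence $\lfloor\ell/2\rfloor\ge2t$.

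Since $x$ is not a hub, it follows that at least $\lceil t\rceil$ targets are unseen by $x$. Let $M$ consist of $L$ and $\lceil t\rceil$ such targets.

Assume $r\le\lceil\ell/4\rceil$, which has probability at least $1/4$. Suppose for contradiction that $\Gamma$ omits fewer than $t$ members of $M$.

More than $3\ell/4$ indices satisfy $i\ge r$. The clique $\mathrm{Pa}(x)$ meets at most one component of $H-K$, which accounts for at most $\ell/2$ of these indices. For each remaining index, the connected set $C_{e_i}\cup\{p_i\}$ meets $\mathrm{Des}[x]$ and avoids $\mathrm{Pa}(x)$. By Lemma 8(1), $C_{e_i}\subseteq\mathrm{Des}(x)$.

Thus more than $\ell/4\ge t$ members of $L$ touch $\mathrm{Des}(x)$. The block contains one of them, so $\Gamma\subseteq\mathrm{Des}(x)$.

The block also contains more than $3\ell/4$ members of $L$, so it meets two components of $H-K$. Being connected, it meets $K$. A vertex of $\Gamma\cap K$ is both a neighbor and a descendant of $x$, hence a child. So $x$ is a parent of all of $\Gamma$ and sees every target contained in $\Gamma$. The block therefore omits all $\lceil t\rceil$ unseen targets that we placed in $M$, a contradiction.

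**Hub list.** The anchors are hubs, so $\mu\ge2t$. Let $M$ consist of $L$ and the members of $\lceil2t\rceil$ disjoint apart pairs.

Assume $r\ge\ell/4$, which has probability at least $3/4$. Suppose that $\Gamma$ omits fewer than $t$ members of $M$.

Fix an anchor $p_i$. Fewer than $t$ of the chosen pairs have a member omitted by $\Gamma$, and fewer than $t$ have a member unseen by $p_i$. So some pair is contained in $\Gamma$ and seen by $p_i$. Then $p_i$ has two nonadjacent neighbors in $\Gamma$, and at least one of them is a child.

Taking $i=r$ gives $\Gamma\subseteq\mathrm{Des}(x)$. For every $i\le r$, the vertex $p_i$ is therefore outside $\Gamma$. It has a child in $\Gamma$, so it is a parent of all of $\Gamma$. Since $p_i$ does not see $e_i$, the block omits $e_i$. This gives $r\ge t$ omitted targets, a contradiction. ∎

### B.3 Proof for Lemma 2

**Invariants.** We first claim that the neighborhood of every piece is a clique in $H-F$. Suppose a simplicial vertex $y$ is deleted. The neighborhood of each adjacent piece is a clique containing $y$, so it lies in the closed neighborhood of $y$. The new piece $P(y)$ therefore has the same remaining neighbors as $y$, and they form a clique. Every deletion is of this kind, because a simplicial vertex stays simplicial when other vertices are deleted.

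Next, we claim that at the start of phase $t$:

- all non-hubs of quota less than $t$ have been deleted;
- every piece $D$ has $w(D)\le2t$.

Both statements hold initially, and step (a) preserves them. Suppose step (d) is reached. No piece is adjacent to two components of $H[U]$, since its neighborhood is a clique. So the new pieces are exactly the sets $P(Z)$. Neither test in step (c) succeeded, so $w(P(Z))<8t=2\cdot4t$. Both statements thus hold for the next phase.

**The list in step 1.** Take $\lceil4t\rceil$ of the counted targets. Anchor each at a hub of quota $t$ that does not see it. By Lemma 3, this is a hub list with $K=A$.

**The list in step (b).** Write $H'=H-F$. Let $a,a'$ be nonadjacent neighbors of $x$ in $H'$, and let $K$ be a minimal set separating them in $H'$. It contains $x$, and it is a clique by Lemma 1. Let $C$ and $C'$ be the components of $H'-K$ containing $a$ and $a'$.

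A piece adjacent to $C$ has a clique neighborhood meeting $C$, so that neighborhood lies in $C\cup K$. The same holds for $C'$. Hence $Y=P(C)$ and $Y'=P(C')$ are distinct components of $H-K$. We show that $w(Y)>2t$ and $w(Y')>2t$.

Apply Lemma 1 to $H'[C\cup K]$ and $H'[C'\cup K]$. This gives $y\in C$ and $y'\in C'$ that are simplicial in $H'$. They are nonadjacent, so by Lemma 3 we may assume that $y'$ is not a hub. Step (a) has ended, so

$$w(Y')\ge w(P(y'))>2t.$$

If $y$ is not a hub, the same argument applies to $Y$.

Suppose $y$ is a hub. It sees no target touching $Y'$, so $b(y)>2t$. Among $\mu\ge2b(y)$ disjoint apart pairs, more than $b(y)$ have both members seen by $y$. The endpoints of such a pair are neighbors of $y$ that do not form a clique. Since $y$ is simplicial in $H'$, one of these endpoints lies in $F$, and hence in $P(y)$. Therefore $w(Y)\ge w(P(y))>b(y)>2t$.

Now take $\lceil2t\rceil$ targets touching $Y$ and the same number touching $Y'$. Anchor all of them at $x$. This is a component list.

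**The lists in step (c).** Adjacent simplicial vertices have the same closed neighborhood. So all vertices of $Z$ have a common closed neighborhood $K$ in $H-F$, and $K$ is a clique.

If $w(Z)\ge4t$, take $\lceil4t\rceil$ targets touching $Z$ and anchor each at an endpoint in $Z$. This is an endpoint list.

Suppose $w(P(Z)\setminus Z)\ge4t$. Then some piece has $1\le w(D)\le2t$, so $t\ge1$ and $4t$ is an integer. Every piece adjacent to $Z$ has its neighborhood in $K$, and so is a component of $H-K$. Take $4t$ targets touching these pieces, and anchor each at a vertex of $Z$ adjacent to its piece. Each piece accounts for at most $2t$ of them, so this is a component list.

In every case Lemma 4 supplies the pivot. There are $1+\log_4(b_{\max}/b_{\min})$ phases, each taking polynomial time. For the rest of the proof, assume that the algorithm fails. Then $F=V\setminus A$.

**Part 1.** Order the hubs by nondecreasing quota, followed by the non-hubs in reverse order of deletion. The earlier neighbors of every vertex form a clique, so this order defines a moral orientation $\mathcal G^*$.

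Let $x$ be a non-hub. It was deleted in a phase $t\le b(x)$. Its descendants were deleted before it, so $\mathrm{Des}[x]$ lies in the piece formed when $x$ was deleted. At most $8t$ targets touch that piece. By Lemma 9(1) with $D=\mathrm{Des}[x]$, the vertex $x$ orients no other target.

Let $x$ be a hub, and let $D$ be the set of vertices after it. No arc leaves $D$, and $N(D)$ consists of hubs of quota at most $b(x)$. A target seen by all hubs of quota at most $b(x)$ is contained in $D$. By Lemma 9(2), $x$ does not orient it. Since step 1 did not return, the number of other targets is at most

$$\sum_{j\ge0}4\cdot\frac{b(x)}{4^j}=\frac{16}{3}\,b(x)\le8b(x).$$

**Part 2.** Call a component of $H-A$ *full* if it contains a target seen by every hub, and let $q$ be the number of full components. Every target seen by all hubs lies in a full component. The components of $H-A$ are the final pieces, so each is touched by at most $8b_{\max}$ targets. As above, at most $\frac{16}{3}b_{\max}$ targets are unseen by some hub. Hence

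$$m\le8b_{\max}(q+1).$$

Fix a moral orientation $\mathcal G'$ and write $\nu=\nu_1(\mathcal G',T)\ge1$. We show that $q\le\nu+1$, which gives $m\le8b_{\max}(\nu+2)\le24b_{\max}\nu$.

If $A$ is empty, then $q=1$. Otherwise let $z$ be the last vertex of the clique $A$ in $\mathcal G'$. Every full component contains a neighbor of $z$, and at most one meets the clique $\mathrm{Pa}(z)$.

Let $D$ be a full component avoiding $\mathrm{Pa}(z)$. Lemma 8(1), applied to $D\cup\{z\}$, gives $D\subseteq\mathrm{Des}(z)$. An arc from $D$ to $A$ would create a cycle, so no arc leaves $D$. By Lemma 9(2), $D$ contains a target that no atomic intervention outside $D$ orients. By Proposition 1(4), every atomic family orienting $T$ meets $D$. There are at least $q-1$ such components, so $\nu\ge q-1$. ∎

### B.4 Proof for Lemma 5

Run Algorithm 1 with $b=\lambda c$, where $\lambda$ is an integer power of $4$. Suppose it fails, and let $S$ be a cheapest atomic family orienting $T$ in $\mathcal G^*$. By Proposition 1(4), each target is oriented by a single member of $S$. Thus

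$$m\le8\lambda\,c(S)\le8\lambda\,\bar\nu^{\max}(\mathcal G,T).$$

Lemma 2(2) also gives $m\le24\lambda c_{\max}\nu_1(\mathcal G,T)$. So failure implies $m\le8\lambda B(\mathcal G,T)$.

Since $B\le c(V)$, the algorithm does not fail when $8\lambda c(V)<1$. It must fail when $\lambda c_{\min}>m$, because a returned list has at least $4t$ targets. Start from the largest power of $4$ in the first range, and multiply by $4$ until the first failure. This takes polynomially many runs in the input length.

We obtain $\lambda$ such that the run at $\lambda$ returns a $t$-pivot and the run at $4\lambda$ fails. Then $m\le32\lambda B$, and $c(x)=t/\lambda\le32tB/m$. ∎

### B.5 Proof for Lemma 6

Let $\hat B\le4B(\mathcal G,T)$ be the benchmark for the rounded costs. Removing targets cannot increase it. The sets $M_i$ are disjoint and $|M_i|\ge4t_i$, so $\sum_i t_i\le m/4$. Since $|T_i|>m/2$, Lemma 5 gives

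$$c(J)\le\sum_i\frac{64\,t_i\hat B}{m}\le16\hat B\le64B(\mathcal G,T).$$

Let $X$ be the sum of $\lceil t_i\rceil$ over the draws that are successful in $\mathcal G$. Then $X\le\sum_i|M_i|\le m$. Blocks do not depend on the target set. So a block avoiding $J$ omits at least $\lceil t_i\rceil$ members of $M_i$ for every successful draw, and hence at least $X$ targets in total.

At termination, $m/2\le\sum_i|M_i|\le8\sum_i\lceil t_i\rceil$. The earlier draws determine whether draw $i$ occurs and the value of $t_i$. Conditional on them, draw $i$ is successful with probability at least $1/4$. Therefore

$$\mathbb E[X]\ge\frac14\,\mathbb E\Bigl[\sum_i\lceil t_i\rceil\Bigr]\ge\frac m{64}.$$

Each $M_i$ is nonempty, so there are at most $m$ draws and the running time is polynomial. ∎

## Appendix C: Remaining Proofs for Subset Search

### C.1 Proof for Lemma 7

Let $\mathcal G'$ be any DAG represented by $\mathcal E_{\mathcal I}(\mathcal G)$, and let the atomic family $S$ orient $T$ in $\mathcal G'$. We claim that $S\cap V(H)$ orients $T_H$ in $\mathcal G'[H]$.

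Otherwise, some moral orientation of $H$ reverses a target while agreeing with $\mathcal G'[H]$ on all edges at $S\cap V(H)$. Substitute it into $\mathcal G'$. By Proposition 1(3), this gives a member of $[\mathcal G]$ that agrees with $\mathcal G'$ on every edge at $S$ and reverses a target, a contradiction.

Taking $\mathcal G'=\mathcal G$ proves the lemma for $\nu_1$. For $\bar\nu^{\max}$, use Proposition 1(3) to choose $\mathcal G'$ with a most expensive orientation in every live component. The statement for $B$ follows because a sum of minima is at most the minimum of the sums. ∎

### C.2 Proof for Theorem 3

For a live component $H$, write $m_H=|T_H|$ and $\nu_H=\nu_1(\mathcal G[H],T_H)$. Then $1\le\nu_H\le m_H$.

In each step the algorithm chooses a live component $H$, applies Lemma 5 with unit costs, and intervenes on the drawn vertex. Each step uses a new vertex, so there are at most $n$ steps. Lemma 5 gives $t\ge m_H/(96\nu_H)$. With probability at least $1/4$ the pivot is successful, and then every new component inside $H$ contains at most $m_H-t$ targets.

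For $0<a\le s$, define

$$g(a,s)=a\ln(s/a)+2a.$$

This function is increasing in $s$ and satisfies $\partial g/\partial a\ge1$. By the log-sum inequality, $\sum_i g(a_i,s_i)\le g(\sum_i a_i,\sum_i s_i)$. We use the potential

$$\Phi=\sum_{H\text{ live}}\bigl(g(\nu_H,m_H)-1\bigr).$$

Each term is at least $1$. By Lemma 7, initially $\Phi\le g(\nu,m)$.

Suppose a step replaces $H$ by $j$ live components with parameters $(a_i,s_i)$. Then $\sum_i s_i\le m_H$, and Lemma 7 gives $\sum_i a_i\le\nu_H$. There are four cases.

- If $j=0$, the potential drops by at least $1$.
- If $j\ge2$, the new terms sum to at most $g(\nu_H,m_H)-j$. The potential drops by at least $1$.
- If $j=1$ and $a_1<\nu_H$, the derivative bound gives a drop of at least $1$.
- If $j=1$ and $a_1=\nu_H$, the drop is $\nu_H\ln(m_H/s_1)\ge0$. On success it is at least $\nu_H\,t/m_H\ge1/96$.

So $\Phi$ never increases, and its conditional expected drop in each step is at least $1/384$. Since $\Phi\ge0$, the expected number of steps is at most $384\,g(\nu,m)$. ∎

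### C.3 Proof for Proposition 2

Take $\nu$ disjoint undirected paths with $m$ edges in total, each with at least $\lfloor m/\nu\rfloor$ edges. Let every edge be a target. A moral orientation is specified by one source in each path. Each path needs an intervention, and intervening on its source orients it. So $\nu_1(\mathcal G,T)=\nu$ throughout the class.

The class has at least $q^\nu$ members, where $q=\lfloor m/\nu\rfloor+1\ge\max\{2,m/\nu\}$. An atomic intervention has at most three outcomes: the source of its path lies to its left, at it, or to its right.

Fix the random choices of an algorithm. It becomes a ternary decision tree with a different leaf for each member of the class. By Kraft's inequality, the average depth of these leaves is at least

$$\nu\log_3q\ge\frac\nu2\log_3\frac{2m}{\nu}.$$

Averaging over the random choices shows that the expected number of interventions is at least this large on some fixed member of the class. ∎
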